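# Near-Optimal Linear Aggregation at High Confidence under Personalized Local Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—In personalized local differential privacy (PLDP), every user names a safe region and a privacy budget, and an untrusted server aggregates the users' actual locations. We determine how accurately this can be done. Take any $n$ users with any safe regions and any budgets in $[0,\infty]$, any $k$ linear queries with values in $[0,1]$, and a failure probability $\beta\le\min\{1/k,n^{-6}\}$. We characterize the smallest worst-case maximum error of a finite, fully interactive protocol, up to an absolute constant factor and an additive $O(\log(1/\beta))$. The theorem extends to all per-user requirements preserved by post-processing and public random choices, including approximate, Rényi and metric privacy.**

**The bound is attained by a protocol that contacts the users one after another, once each, and needs no advance knowledge of their requirements. As an application, we bound the error of halfplane counts on a grid at every privacy level, in terms of the safe regions that a line can split. This bound is tight, in the same sense, when the non-singleton safe regions share a sufficiently large square.**

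## I. Introduction

Traffic maps and similar services need to know how many users are in each part of a city, and those users often do not trust the server. Chen, Li, Qin, Kasiviswanathan and Jin [11] proposed *personalized local differential privacy* for this setting. Each user discloses a safe region and asks that the locations inside it be indistinguishable up to a budget of her choice. Their framework collects these requirements, clusters the users by region, and runs a frequency oracle on each cluster. They state that optimizing the clustering is NP-hard and use a greedy heuristic.

Behind the clustering problem lies a more basic question. Given the users' requirements and the queries of interest, what is the smallest error of *any* protocol, and how should the server combine the users to attain it? Three obstacles stand in the way.

First, how can one work without sampling? Many local protocols let a random subset of users stand in for the rest. Here the target is the actual dataset. With large budgets the optimal error can be far below the sampling error, so the contribution of every user has to be accounted for.

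Second, how should a user decide what to report? Her best report depends on which queries the other users leave poorly determined. That depends on their requirements and on their unknown locations.

Third, how can one rule out better protocols? A protocol may revisit users many times, and the usual information inequalities concern population parameters under a particular privacy definition.

**Contributions.** Put $\lambda=\ln(1/\beta)$. Our results concern $k$ linear queries with values in $[0,1]$ and assume $\beta\le\min\{1/k,n^{-6}\}$.

- We define a quantity $\Gamma$ from single-user optimization problems. We prove that the optimal error over finite, fully interactive protocols satisfies $\mathrm{OPT}+\lambda=\Theta(\Gamma)$, for every workload and every list of privacy specifications as defined in Section III (Theorem 4.3). The constants are absolute.
- We attain error $O(\Gamma)$ in $n$ sequential steps, with one message per user (Theorem 4.1). The server posts *prices* on the queries, and each user chooses her randomizer from the posted information and her own specification. No clustering is needed. For PLDP with budgets at most 1, each step reduces to a semidefinite program and a one-bit report.
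- We apply the theorem to halfplane counts on a grid (Theorem 5.1). Suppose all budgets equal $\epsilon$, put $\rho=(e^\epsilon-1)^2/e^\epsilon$, and let $\Delta$ be the largest number of users whose regions one line splits. Then the error is
$$O\Big(\lambda+\min\big\{\Delta,\ (\Delta^2\lambda/\rho)^{1/3}+(\Delta^3\lambda^2/\rho)^{1/5}\big\}\Big).$$
This is tight, up to the additive $\lambda$, when the non-singleton regions share a square of side $(n+1)^2$.

Section II discusses earlier work and Section III sets up the problem. Section IV gives the protocol and the matching lower bound. Section V treats halfplanes, and Section VI concludes.

## II. Related Work

**Personalized Local Privacy.** Chen et al. [11] adapt the oracle of Bassily and Smith [6] and prove an upper bound for counts. Aliakbarpour et al. [3] obtain tight high-probability bounds for mean estimation from i.i.d. data with heterogeneous budgets at most 1, and also treat distribution learning. Other relaxations include geo-indistinguishability [4], metric privacy for linear and range queries [29], and context-aware privacy [1]. Our theorem allows these requirements to be mixed freely in one population.

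**Linear Queries.** The closest result is due to Edmonds, Nikolov and Ullman [15]. They characterize *non-interactive* protocols with a common small budget by an approximate factorization norm, with logarithmic losses. McKenna et al. [24] optimize non-interactive mechanisms numerically. Chen and Rakhlin [10] bound sequentially interactive private learning through a decision-estimation coefficient, with a gap that in general depends on the size of the model class. Intervals are studied in the local model in [12], and halfspaces in the central model in [26].

For one linear functional, duality yields near-optimal estimators [21], [27], also under local privacy [28]. Polyanskiy and Wu [27] treat fixed data observed through a fixed channel, up to a term of the order of the sampling error. We know of no earlier characterization for general workloads that covers unequal requirements, full interaction and errors below the sampling error.

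**Interaction.** Full interaction does not help in simple hypothesis testing [19], but for some tasks it is exponentially stronger than one message per user [20]. We show that for linear queries at high confidence it gains at most a constant factor and an additive $O(\lambda)$.

**Borrowed Techniques.** Our scores are a form of e-variable, and Lemma 4.3 uses the optimality condition behind log-optimal e-variables [17]. Reweighting queries is familiar from private boosting [14]. Solving a design problem at every step resembles exploration by optimization [10], [22]. Combining exponential weights with a random order, and restarting halfway, come from online linear programming [2], [18]. The independence of users given a transcript is a standard lower-bound tool [7].

## III. Preliminaries and Problem Formulation

### A. Personalized Local Differential Privacy

Let $\mathcal L$ be a finite location universe. There are $n\ge2$ users, and user $i$ has a location $x_i$ in a safe region $\tau_i\subseteq\mathcal L$. Regions may overlap arbitrarily. A *channel* on $\tau$ is a stochastic matrix $K(z|x)$, $x\in\tau$, with finitely many outputs.

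*Definition 3.1 (PLDP [11]):* A channel is $(\tau,\epsilon)$-PLDP if $K(z|x)\le e^\epsilon K(z|x')$ for all $z$ and all $x,x'\in\tau$. The value $\epsilon=\infty$ imposes no condition.

We write $c_\epsilon=(e^\epsilon+1)/(e^\epsilon-1)$. *Randomized response* on a sign $\sigma$ returns a sign with mean $\sigma/c_\epsilon$, and it meets the budget $\epsilon$.

### B. General Privacy Specifications

A *public mixture* of two channels tosses a biased coin, runs the selected channel, and outputs both the coin and the result.

*Definition 3.2 (Specification):* A specification for user $i$ is a nonempty family $\mathcal K_i$ of channels on $\tau_i$ that is closed under public mixtures and randomized post-processing.

PLDP is a specification. So are $(\epsilon,\delta)$-privacy, Rényi privacy, any system of constraints $K(z|x)\le e^{\epsilon(x,x')}K(z|x')$ with $\epsilon(x,x')\ge0$, and intersections of these. As in [11], specifications are not secret.

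### C. Threat Model

A protocol has finitely many steps and finite message sets. At each step the server tosses a public coin or asks a user for a message. That message may depend on the history, her location and her private coins. Users may speak repeatedly. The server sees the whole transcript $T$, and its output is a function of $T$. Grouping the message probabilities by sender gives
$$\Pr[T\mid x_1,\dots,x_n]=\prod_{i}f_i(T,x_i)\tag{1}$$
for nonnegative functions $f_i$.

A protocol is *admissible* if, for each $i$ and each fixing of the other locations, the channel from $x_i$ to $T$ belongs to $\mathcal K_i$. The accuracy guarantees assume that everyone follows the protocol.

### D. Problem Definition

A workload $Q$ consists of $k$ queries $q:\mathcal L\to[0,1]$, with answers $F_q=\sum_i q(x_i)$. We assume that $Q$ contains $\bar q=1-q$ whenever it contains $q$. Adding complements at most doubles $k$ and affects only constants.

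Let $\mathrm{OPT}$ be the infimum of all $\alpha$ for which some admissible protocol satisfies
$$\Pr\Big[\max_{q\in Q}|\widehat F_q-F_q|>\alpha\Big]\le\beta\qquad\text{for every dataset in }\textstyle\prod_i\tau_i .$$
For indicators of single locations, this is the maximum absolute error used in [11]. Throughout,
$$\beta\le\min\{1/k,\ n^{-6}\},\qquad \lambda=\ln(1/\beta),$$
so $\lambda>4$. Asymptotic notation hides only absolute constants. A query *splits* a set if it is not constant on it.

## IV. The Pricing Framework

### A. Local Designs

Each user reports one score per query. A score must overestimate her contribution in an exponential-moment sense, and she pays for the overestimate at the posted prices.

*Definition 4.1 (Design):* A design for user $i$ at rate $t>0$ is a channel $K\in\mathcal K_i$ together with real scores $u_q(z)$ such that
$$\mathbb E\big[e^{t(q(x)-u_q(z))}\mid x\big]\le1\qquad\text{for all }x\in\tau_i,\ q\in Q.\tag{2}$$
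Its *excess* is $d_q(x)=\mathbb E[u_q(z)\mid x]-q(x)$. Given prices $p$, that is, a probability distribution on $Q$, its *cost* is $\max_{x\in\tau_i}\sum_qp_qd_q(x)$. Let $w_i(p,t)$ be the infimum of the cost, and define
$$W(t)=\sup_p\sum_{i=1}^n w_i(p,t),\qquad \Gamma=\inf_{0<t\le1}\Big\{W(t)+\frac{\lambda}{t}\Big\}.$$

By Jensen's inequality, excesses are nonnegative and (2) persists at smaller rates. Hence $W$ is nondecreasing. The constant scores $u_q=\max_{\tau_i}q$ show that $w_i\le1$.

The first lemma shows that, after clipping, the excess controls both tails.

*Lemma 4.1:* Take a design at rate $t\le1$, and let $v_q$ be $u_q$ clipped to $[-2/t,\,1+2/t]$. Fix $x$ and put $D_q=t(v_q-q(x))$ and $C_1=1+e^6$. Then $|D_q|\le3$, and
$$\mathbb E e^{-D_q/2}\le1,\qquad \mathbb E e^{D_q}\le1+C_1t\,d_q(x),\tag{3}$$
$$0\le\mathbb E[v_q-q(x)]\le C_1d_q(x),\qquad \mathbb E(v_q-q(x))^2=O(d_q(x)/t).\tag{4}$$

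*Proof:* Let $Y=t(u_q-q(x))$. Then $D_q$ is $Y$ clipped to an interval with endpoints in $[-3,-2]$ and $[2,3]$.

If $Y$ is at most the upper endpoint, then $e^{-D_q/2}\le e^{-Y/2}\le(1+e^{-Y})/2$. Otherwise $e^{-D_q/2}\le e^{-1}\le(1+e^{-Y})/2$. With (2), this proves the first part of (3).

Let $\phi(y)=e^{-y}-1+y\ge0$. By (2), $\mathbb E\phi(Y)\le\mathbb EY=td_q(x)$. We claim that
$$e^{D_q}-1\le Y+e^6\phi(Y).$$
Inside the interval this follows from $e^Y-1-Y\le e^3Y^2/2\le e^6\phi(Y)$. Above it, the left side is constant and the right side increases. Below it, the left side is negative and the right side is at least $e^{-Y}-1>0$. Taking expectations completes (3).

The first part of (3) gives $\mathbb ED_q\ge0$ by Jensen's inequality. The rest of (4) follows from the second part, since $e^y\ge1+y+y^2/(2e^3)$ on $[-3,3]$. ■

Ordinary estimators can be turned into scores by a truncation in the style of Catoni [8].

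*Lemma 4.2:* Suppose $\mathbb E[y(z)|x]\ge q(x)$ and $\mathbb E[(y(z)-\gamma)^2|x]\le s$ for all $x$, where $\gamma$ and $s$ are constants. For every $t>0$ there is a score satisfying (2) with
$$d_q(x)\le\mathbb E[y|x]-q(x)+2ts .$$

*Proof:* Put $Y=y-\gamma$ and $u_q=\gamma+ts-\frac1t\ln(1-tY+t^2Y^2)$. Then
$$\mathbb Ee^{-tu_q}\le e^{-t\gamma-t^2s}(1-t\,\mathbb EY+t^2s)\le e^{-t\,\mathbb Ey}\le e^{-tq(x)}.$$
The excess bound follows from $-\ln(1-r+r^2)\le r+r^2$. For $r\ge-1$ this holds because $e^{-r}\le1-r+r^2$. For $r<-1$ the left side is negative and the right side is positive. ■

*Example 4.1:* Consider location counts under PLDP. The randomizer of [6], [11] draws a public sign for each location and applies randomized response to the sign of $x_i$. It gives unbiased estimates with $s=c_{\epsilon_i}^2$, and locations outside $\tau_i$ have zero excess. Therefore
$$\Gamma=O\big(\sqrt{\lambda\varsigma}+\lambda\big),\qquad \varsigma=\max_l\sum_{i:\,l\in\tau_i}c_{\epsilon_i}^2 .$$
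This elementary bound involves the privacy factor of [11], summed only over users who could be at the location.

### B. The Sequential Protocol

The server cannot observe $v_q-q(x_i)$. It can, however, observe
$$v_q+v_{\bar q}-1=(v_q-q(x_i))+(v_{\bar q}-\bar q(x_i)).$$
Algorithm 1 raises the prices of the queries for which this quantity accumulates. Let $A=4C_1+3$.

---
**Algorithm 1** Aggregation by query prices

**Input:** workload $Q$, number of users $n$, confidence parameter $\beta$

1. Order the users uniformly at random. Set $\widehat F_q=0$ for all $q$.
2. Process the first $\lceil n/2\rceil$ users, and then the rest. At the start of each half, set $t=1$ and $\Phi_q=1$ for all $q$. For each user $i$ in turn:
   - (a) The server sends $t$ and the prices $p_q=\Phi_q/\sum_{q'}\Phi_{q'}$.
   - (b) Without using $x_i$, the user picks a design of cost at most $w_i(p,t)+1/n$.
   - (c) She samples $z\sim K(\cdot|x_i)$ and returns the clipped scores $v_q(z)$.
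   - (d) For each $q$, the server adds $v_q$ to $\widehat F_q$ and multiplies $\Phi_q$ by $e^{t(v_q+v_{\bar q}-1)/2}$.
   - (e) If $\sum_q\Phi_q>e^{A\lambda}$, the server halves $t$ and resets every $\Phi_q$ to 1.
3. **Return** $(\widehat F_q)_{q\in Q}$.
---

*Theorem 4.1:* Algorithm 1 is admissible. If $\beta\le\min\{1/k,n^{-6}\}$, then on every dataset its maximum error is $O(\Gamma)$ with probability at least $1-\beta$.

*Proof:* The history before user $i$ speaks does not depend on $x_i$. She speaks once, through a channel in $\mathcal K_i$, and the rest of the transcript is post-processing. This proves admissibility.

A *phase* is a maximal run of users in one half who receive the same rate $t$. Let $E_q$ be the sum of $v_q-q(x_i)$ over a phase.

*Step 1: every phase has error $O(\lambda/t)$.* At the end of a phase, before any reset, $\Phi_q=e^{t(E_q+E_{\bar q})/2}$. Before the last update this weight was at most $e^{A\lambda}$, and an update multiplies it by at most $e^3$. Hence
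$$E_q+E_{\bar q}\le2(A\lambda+3)/t .$$

Fix a half, a rate and a query. There are at most $2nk$ such triples. Whether the next user belongs to the corresponding phase is determined before she speaks. By (3), the running value of $e^{-tE_q/2}$ is therefore a nonnegative supermartingale starting at 1. Markov's inequality and a union bound show that, with probability at least $1-\beta/2$, all phases and queries satisfy
$$E_q\ge-(2/t)\ln(4nk/\beta).$$
Applying this to both $q$ and $\bar q$ gives $|E_q|=O(\lambda/t)$.

*Step 2: the rate stays large.* Choose $t_0\le1$ with $W(t_0)+\lambda/t_0\le2\Gamma$. Let $t_*$ be the largest power of $1/2$ that is at most $\lambda/(2\Gamma)$. Then $t_*\le t_0$, so $t_*W(t_*)\le\lambda$. Also $\lambda/t_*<4\Gamma$.

Consider either half, and condition only on the identities and messages of the users already processed *in that half*. These determine the current rate and prices. The next user is uniform among all users not yet seen in that half, and there are more than $n/2$ of them. This is also true of the second half, because its messages use no state from the first.

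The prices satisfy $p_q=p_{\bar q}$. If the next user is $i$ and the rate is $t_*$, then $\sum_q\Phi_q$ is multiplied in expectation by
$$\sum_qp_q\,\mathbb Ee^{(D_q+D_{\bar q})/2}\le\sum_qp_q\,\mathbb Ee^{D_q}\le1+C_1t_*\big(w_i(p,t_*)+1/n\big).$$
Averaging over $i$ bounds this factor by
$$1+2C_1t_*(W(t_*)+1)/n\le1+4C_1\lambda/n.$$

Let $Z$ be the final value of $\sum_q\Phi_q$ in the phase with rate $t_*$, before any reset. Set $Z=k$ if that phase never starts. Then $\mathbb EZ\le ke^{4C_1\lambda}$, and so
$$\Pr[Z>e^{A\lambda}]\le ke^{-3\lambda}\le\beta^2\le\beta/4 .$$

Thus, with probability at least $1-\beta/2$, neither half uses a rate below $t_*$. The errors from Step 1 then form two geometric series, with total $O(\lambda/t_*)=O(\Gamma)$. ■

**Complexity.** We make no efficiency claim for general specifications. For PLDP with budgets at most 1, step (b) reduces to a semidefinite program.

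*Proposition 4.1:* Consider $(\tau,\epsilon)$-PLDP with $0<\epsilon\le1$, and let $t\le1$. A semidefinite program of size polynomial in $k$ and $|\tau|$ yields a design of cost $O(w_i(p,t))$ that uses a public Gaussian vector and a one-bit report.

*Proof:* Minimize
$$\max_x\sum_qp_q\big(\gamma_q+\langle a_q,\varphi_x\rangle-q(x)\big)+\frac t{\epsilon^2}\sum_qp_q\|a_q\|^2$$
over scalars $\gamma_q$ and vectors $a_q,\varphi_x$, subject to $\|\varphi_x\|=1$ and $\gamma_q+\langle a_q,\varphi_x\rangle\ge q(x)$.

Given any design, fix $x_0\in\tau$ and work in $L^2(K(\cdot|x_0))$. Put
$$\varphi_x=\frac1{2\epsilon}\Big(\frac{K(\cdot|x)}{K(\cdot|x_0)}-1\Big),\qquad a_q=2\epsilon\,(v_q-q(x_0)),\qquad\gamma_q=\mathbb E[v_q|x_0].$$
Then $\|\varphi_x\|\le1$, and an extra coordinate makes the norm exactly 1. Moreover $\gamma_q+\langle a_q,\varphi_x\rangle=\mathbb E[v_q|x]$. By (4), this solution is feasible and its value is at most a constant times the cost of the design.

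Conversely, given a solution, use the hemisphere idea of [13]. Draw a public standard Gaussian vector $g$, and let $\sigma$ be randomized response on $\operatorname{sign}\langle g,\varphi_x\rangle$. The estimate
$$y_q=\gamma_q+c_\epsilon\sqrt{\pi/2}\;\sigma\langle g,a_q\rangle$$
has mean $\gamma_q+\langle a_q,\varphi_x\rangle$. Apply Lemma 4.2 with $s=\frac\pi2c_\epsilon^2\|a_q\|^2$. ■

The accuracy proof of Theorem 4.1 does not use finiteness of the outputs. These designs can therefore be used in Algorithm 1, with a larger constant $A$. The server computes the scores from the bit and the user's specification.

### C. A Lower Bound for All Protocols

For a function $\nu$ on $\tau_i$, write $K\nu(z)=\sum_x\nu(x)K(z|x)$. For distributions $\mu$ and $\nu$, where $\mu$ has full support, define
$$G_q(K,\mu,\nu)=\frac1t\,\mathbb E_{z\sim K\mu}\ln\frac{K(\nu e^{tq})(z)}{K\mu(z)}-\mathbb E_\mu q .$$
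This is concave in $\nu$ and affine under public mixtures of channels. By Jensen's inequality, $G_q(K,\mu,\mu)\ge0$.

We first find distributions that are hard for all of a user's channels at once.

*Lemma 4.3:* For all $i,p,t$ there are a full-support distribution $\mu_i$ on $\tau_i$ and distributions $\nu_{iq}\ge\mu_i/2$ such that
$$\sum_qp_qG_q(K,\mu_i,\nu_{iq})\ge w_i(p,t)/4\qquad\text{for every }K\in\mathcal K_i .$$

*Proof:* Write $w=w_i(p,t)$. By public mixing, the vectors $(\sum_qp_qd_q(x))_{x\in\tau_i}$ of all designs form a convex set. Each has a coordinate that is at least $w$. By separation, there is a distribution on $\tau_i$ under which each has mean at least $w$. Let $\mu$ be the average of this distribution and the uniform one. Since excesses are nonnegative, every design satisfies
$$\sum_qp_q\,\mathbb E_\mu d_q\ge w/2.\tag{5}$$

Fix $K$, and discard outputs that never occur. Let $\nu_q^*$ maximize $G_q(K,\mu,\cdot)$ over the simplex. The maximum exists by upper semicontinuity and is finite. So the scores
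$$u_q(z)=\frac1t\ln\frac{K(\nu_q^*e^{tq})(z)}{K\mu(z)}$$
are finite. The derivative of $tG_q$ at $\nu_q^*$ toward the point mass at $x$ is
$$\sum_zK(z|x)e^{t(q(x)-u_q(z))}-1 .$$
It is nonpositive, so these scores satisfy (2). Their mean excess under $\mu$ is $G_q(K,\mu,\nu_q^*)$. By (5) and concavity, the distributions $\nu_q=(\mu+\nu_q^*)/2$ achieve $\sum_qp_qG_q\ge w/4$.

It remains to make the $\nu_q$ independent of $K$. Fan's minimax theorem [16] permits exchanging $\max_\nu$ and $\inf_K$ under two conditions. The payoff must be continuous and concave in $\nu$ on a compact convex set, and convex combinations of the payoffs of two channels must be payoffs of channels. Both hold on the set of families with $\nu_q\ge\mu/2$ for all $q$. ■

The next lemma will be applied to the posterior distribution of an answer.

*Lemma 4.4:* Let $S$ be a sum of $n$ independent $[0,1]$-valued variables. Let $a\in[0,n]$, $\alpha\ge0$, $0<t\le1$ and $B=t\alpha+1$. If
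$$\Pr[|S-a|>\alpha]\le\min\{1/n,\ e^{-163B}\},$$
then $\big|\ln\mathbb Ee^{t(S-a)}\big|\le B$.

*Proof:* Put $\psi(r)=\ln\mathbb Ee^{r(S-a)}$, $m=\mathbb ES-a$ and $\sigma^2=\operatorname{Var}S$. We have $|m|\le\alpha+1$, so $|rm|\le B$ for $0\le r\le t$. In particular, $\psi(t)\ge tm\ge-B$.

Tilting a summand by $r\ge0$ changes its density, and hence its variance, by a factor in $[e^{-r},e^r]$. Thus $e^{-r}\sigma^2\le\psi''(r)\le e^r\sigma^2$.

Suppose $\psi(t)>B$, and choose $r\in(0,t)$ with $\psi(r)=B$. From $B\ge rm+r^2\sigma^2/(2e)$ we get $r^2\sigma^2\le4eB$. Therefore
$$\psi(2r)\le2rm+2e^2r^2\sigma^2\le(2+8e^3)B\le163B .$$
By the Cauchy–Schwarz inequality,
$$e^B=\mathbb Ee^{r(S-a)}\le e^{t\alpha}+\big(e^{-163B}e^{\psi(2r)}\big)^{1/2}\le e^{B-1}+1 .$$
This is impossible for $B\ge1$. ■

*Theorem 4.2:* Let $\beta\le n^{-6}$. Suppose an admissible protocol satisfies $\Pr[|\widehat F_q-F_q|>\alpha]\le\beta$ for each query and each dataset. Then $\Gamma=O(\alpha+\lambda)$.

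*Proof:* If $\lambda<664$, then $n\le e^{\lambda/6}$ is bounded, and $\Gamma\le n+\lambda=O(\lambda)$. So assume $\lambda\ge664$, and set
$$t=\frac{\lambda}{\max\{\lambda,\,664\alpha\}},\qquad B=t\alpha+1\le\frac{\lambda}{332}.$$
We will show that $W(t)\le16B/t$. This gives $\Gamma\le2\lambda/t=O(\alpha+\lambda)$. We may assume that all estimates lie in $[0,n]$.

*Step 1: choose a query.* Fix $p$, take $\mu_i$ and $\nu_{iq}$ from Lemma 4.3, and let $\mu=\prod_i\mu_i$. Extend the functions in (1) linearly by $f_i(T,\nu)=\sum_x\nu(x)f_i(T,x)$. When the dataset is drawn from $\mu$, the transcript has law $P(T)=\prod_if_i(T,\mu_i)$.

The channel
$$K_i(T|x)=f_i(T,x)\prod_{j\ne i}f_j(T,\mu_j)$$
is an average of channels in $\mathcal K_i$. It therefore belongs to $\mathcal K_i$, and $K_i\mu_i=P$. Sum Lemma 4.3 over the users. Some query $q$ then satisfies
$$\sum_iG_q(K_i,\mu_i,\nu_{iq})\ge\frac14\sum_iw_i(p,t).\tag{6}$$
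Fix it, and write $F$ and $\widehat F$ for its answer and its estimate.

*Step 2: interpolate.* For $s\in[0,1]$, let $\nu_i^s=(1-s)\mu_i+s\nu_{iq}$ and $\nu^s=\prod_i\nu_i^s$. For each $T$ with $P(T)>0$, define
$$\ell(s)=\sum_i\ln\frac{f_i(T,\nu_i^s)}{f_i(T,\mu_i)},\qquad h(s)=\sum_i\ln\frac{f_i(T,\nu_i^se^{tq})}{f_i(T,\mu_i)}-t\widehat F .$$
The function $h$ is concave, and $\ell(0)=0$. Since $\nu_{iq}\ge\mu_i/2$, each summand of $\ell$ has derivative at least $-1$, so $\ell'\ge-n$.

By (1), $e^{\ell(s)}$ is the likelihood ratio of $T$ under $\nu^s$ against $\mu$, and
$$h(s)-\ell(s)=\ln\mathbb E_{\nu^s}\big[e^{t(F-\widehat F)}\mid T\big].\tag{7}$$
Also by (1), the locations are independent under this conditional law. Finally, (6) says that
$$\frac t4\sum_iw_i(p,t)\le\mathbb E_P\,h(1)+t\,\mathbb E_\mu[\widehat F-F].\tag{8}$$
The last term is at most $t\alpha+n\beta\le B$.

*Step 3: bound $h(1)$ on most transcripts.* For $s$ in the grid $\{0,1/n,\dots,1\}$, let
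$$b_s(T)=\Pr_{\nu^s}\big[T\text{ occurs and }|\widehat F-F|>\alpha\big]\big/P(T).$$
Then $\mathbb E_Pb_s\le\beta$. Call $T$ *typical* if $b_s(T)\le\sqrt\beta$ at every grid point. Atypical transcripts have $P$-probability at most $(n+1)\sqrt\beta\le1/n$.

Let $T$ be typical, and let $s$ be a grid point with $\ell(s)\ge-3B$. Under $\nu^s$, the failure probability given $T$ is
$$b_s(T)e^{-\ell(s)}\le e^{3B-\lambda/2}\le\min\{1/n,\ e^{-163B}\}.$$
Here we used $\lambda\ge332B$ and $\lambda\ge6\ln n$. Lemma 4.4 and (7) give
$$|h(s)-\ell(s)|\le B.\tag{9}$$
In particular, $h(0)\ge-B$.

If $\ell\ge-2B$ on the whole grid, then (9) gives $h(1)\le\ell(1)+B$. Otherwise, let $s>0$ be the first grid point with $\ell(s)<-2B$. Because $\ell'\ge-n$, we have $\ell(s)\ge-2B-1\ge-3B$. So (9) applies, and
$$h(s)<-B\le h(0).$$
Concavity now forces $h(1)\le h(s)<0$. In both cases $h(1)\le e^{\ell(1)}+B$.

*Step 4: average.* On an atypical transcript, (7) gives $h(1)\le\ell(1)+n\le e^{\ell(1)}+n$. Since $\mathbb E_Pe^{\ell(1)}\le1$, it follows that $\mathbb E_Ph(1)\le B+2$. By (8),
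$$\frac t4\sum_iw_i(p,t)\le2B+2\le4B .$$
As $p$ was arbitrary, $W(t)\le16B/t$. ■

### D. Putting Things Together

Since $\Gamma\ge\lambda$, Theorems 4.1 and 4.2 give the main result.

***Theorem 4.3:*** *For all specifications $\mathcal K_1,\dots,\mathcal K_n$, every workload of $k$ linear queries with values in $[0,1]$, and every $\beta\le\min\{1/k,n^{-6}\}$,*
$$\mathrm{OPT}+\lambda=\Theta\Big(\inf_{0<t\le1}\Big\{\frac\lambda t+\sup_p\sum_{i=1}^nw_i(p,t)\Big\}\Big).$$
*In particular, Algorithm 1 has error $O(\mathrm{OPT}+\lambda)$ with probability at least $1-\beta$.*

The benchmark $\mathrm{OPT}$ allows the server to know all specifications in advance and to revisit users. For counting queries and budgets at most 1, the additive term can be removed.

*Corollary 4.1:* Under PLDP with all $\epsilon_i\le1$, queries with values in $\{0,1\}$, and $\beta$ as above, $\mathrm{OPT}=\Theta(\min\{\Delta,\Gamma\})$. Here $\Delta$ is the largest number of users whose regions one query splits.

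*Proof:* The regions alone determine each answer to within $\Delta$. By Theorem 4.3, it remains to show that $\mathrm{OPT}\ge m/2$ for $m=\min\{\Delta,\lfloor\lambda/2\rfloor\}$. There are two datasets that differ in $m$ users and whose answers to one query differ by $m$. Their transcript probabilities are within a factor $e^m$. An error below $m/2$ would give $1-\beta\le e^m\beta\le\sqrt\beta$, which is false. ■

## V. Evaluation on Halfplane Range Queries

Our evaluation is analytical. Let $\mathcal L$ be an $M\times M$ integer grid with $M\ge2$, and let $Q$ consist of all halfplane indicators, so that $k\le M^4$. For $0<\epsilon<\infty$, put
$$\rho=\frac{(e^\epsilon-1)^2}{e^\epsilon},\qquad\omega(t,\epsilon)=\min\Big\{1,\ \Big(\frac t\rho\Big)^{1/2}+\Big(\frac{t^2}\rho\Big)^{1/3}\Big\}.$$
For $\epsilon\le1$ and $t\le1$ we have $\omega=\Theta(\min\{1,\sqrt t/\epsilon\})$. For $\epsilon\ge1$ we have $\rho=\Theta(e^\epsilon)$.

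*Theorem 5.1:* Let $\beta\le\min\{M^{-4},n^{-6}\}$, let user $i$ require $(\tau_i,\epsilon_i)$-PLDP with $0<\epsilon_i<\infty$, and put
$$X=\inf_{0<t\le1}\Big\{\frac\lambda t+\max_{q\in Q}\sum_{i:\ q\text{ splits }\tau_i}\omega(t,\epsilon_i)\Big\}.$$

1. For all safe regions, $\mathrm{OPT}=O(X)$.
2. If all non-singleton safe regions contain a common square subgrid of side $(n+1)^2$, then $\mathrm{OPT}+\lambda=\Theta(X)$.
3. If all budgets equal $\epsilon$, then
$$X=\Theta\Big(\lambda+\min\big\{\Delta,\ (\Delta^2\lambda/\rho)^{1/3}+(\Delta^3\lambda^2/\rho)^{1/5}\big\}\Big).$$

For example, ordinary local privacy with constant $\epsilon$, $M\ge(n+1)^2$ and $\lambda=o(n)$ has error $\Theta(n^{2/3}\lambda^{1/3})$. If the users are instead spread evenly over a $g\times g$ array of square safe regions, then $\Delta\le2n/g$ replaces $n$ in the upper bound. The fifth-root term takes over when $\rho^2>\Delta/\lambda$. This is where the rate falls below the sampling scale $\sqrt{\Delta\lambda}$.

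### A. Designs from Cuttings

*Lemma 5.1:* There is an absolute constant $r_0>1$ with the following property. Let $\tau$ be a finite planar set, $p$ a distribution on its halfplane queries, and $J\ge0$. There are partitions $\mathcal P_0=\{\tau\},\mathcal P_1,\dots,\mathcal P_J$, each refining the previous one, with $|\mathcal P_j|=O(r_0^{2j})$. The queries that split any one cell of $\mathcal P_j$ have mass at most $2r_0^{-j}$.

*Proof:* We use Chazelle's hierarchical cuttings [9], as stated in [23]. For $N'\ge r_0^J$ lines, there are nested subdivisions of the plane into possibly unbounded triangles. The $j$-th has $O(r_0^{2j})$ triangles, and the interior of each meets at most $N'/r_0^j$ lines.

Take $N$ at least $r_0^J$ and at least the number of queries. Represent $q$ by $\lceil Np_q\rceil$ lines that induce $q$ on $\tau$, perturbed so that all lines avoid $\tau$ and are in general position. Then $N\le N'\le2N$. Assign each point to a nested sequence of closed triangles containing it. If $q$ splits a cell, all of its lines meet the interior of that cell's triangle. This gives the mass bound. ■

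*Lemma 5.2:* Let $\kappa$ be the $p$-mass of the halfplanes that split $\tau_i$. For $t\le1$, we have $w_i(p,t)=O(\kappa\,\omega(t,\epsilon_i))$.

*Proof:* Queries that do not split the region receive exact constant scores. By conditioning $p$ on the others, we may assume $\kappa=1$. Write $\epsilon=\epsilon_i$.

*Case 1: $\epsilon\le1$.* We prove the bound $O(\min\{1,\sqrt t/\epsilon\})$ for every $t>0$. Constant scores suffice if $\sqrt t\ge\epsilon$. Otherwise, choose $J\ge1$ with $r_0^J=\Theta(\epsilon/\sqrt t)$.

Let $q_j(x)$ be the maximum of $q$ on the cell of $\mathcal P_j$ containing $x$, so $q_0=1$. The difference $g_{qj}=q_j-q_{j-1}$ is constant on cells of $\mathcal P_j$. It takes values in $\{0,-1\}$ and vanishes on a cell unless $q$ splits the parent cell. Hence
$$\mathbb E_{q\sim p}\sum_{c\in\mathcal P_j}g_{qj}(c)^2=O(r_0^j).$$

Publicly draw a level $j\in\{1,\dots,J\}$ with probability $\pi_j\propto r_0^{j/2}$, and independent uniform signs $\sigma_c$ for its cells. The user sends randomized response $\sigma$ on the sign of her cell. The estimate
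$$y_q=1+\frac{c_\epsilon\,\sigma}{\pi_j}\sum_{c\in\mathcal P_j}g_{qj}(c)\sigma_c$$
has mean $q_J(x)\ge q(x)$. At every $x$, its bias averaged over $p$ is at most $2r_0^{-J}$. Its second moment about 1 is
$$c_\epsilon^2\sum_j\pi_j^{-1}\sum_{c\in\mathcal P_j}g_{qj}(c)^2 .$$
This does not depend on $x$, and its average over $p$ is $O(r_0^J/\epsilon^2)$. Lemma 4.2 gives cost $O(r_0^{-J}+tr_0^J/\epsilon^2)=O(\sqrt t/\epsilon)$.

*Case 2: $\epsilon>1$.* If $\epsilon$ is below a large absolute constant, use Case 1 with budget 1. Otherwise, let $r=r_0^j$ be the largest power of $r_0$ with
$$r\le\min\{c_0e^{\epsilon/2},\ (e^\epsilon/\sqrt t)^{1/3}\}.$$
Put $m=|\mathcal P_j|$ and $a=em/(e^\epsilon-1)$. We take the constant $c_0$ small enough that $a\le1/2$.

In each cell $c\in\mathcal P_j$, fix a point $x_c$ and a design $(K_c,u_{c,q})$ from Case 1, with budget 1 and rate $t/(1-a)$. The queries splitting $c$ have mass at most $2/r$, so this design has cost $O(\sqrt t/r)$.

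The user sets $x'=x$ with probability $1-a$. Otherwise she sets $x'=x_c$ for a uniformly random cell $c$. She reports the cell $c$ of $x'$ and a sample $z\sim K_c(\cdot|x')$. For every $x$, the probability of $(c,z)$ lies between $\frac amK_c(z|x_c)$ and $(\frac am+e)K_c(z|x_c)$. The ratio of these bounds is $e^\epsilon$, so the channel is private.

Let $\theta_q$ be the average of $q(x_c)$ over the cells, and use the score
$$u_q=\frac{u_{c,q}(z)-a\theta_q}{1-a}+8at .$$
The variable $\xi=q(x)-(q(x')-a\theta_q)/(1-a)$ has mean zero, with $|\xi|\le2$ and $\mathbb E\xi^2\le4a$. Since $e^y\le1+y+2y^2$ for $|y|\le2$, we get $\mathbb Ee^{t\xi}\le e^{8at^2}$. Conditioning on $x'$ and applying (2) for the inner design now proves (2) for $u_q$.

The excess of $u_q$ equals the expected inner excess divided by $1-a$, plus $8at$. The cost is therefore
$$O(\sqrt t/r+tr^2e^{-\epsilon})=O(\sqrt t/r)=O(\omega(t,\epsilon)).\qquad■$$

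### B. Matching Lower Bound

Let $N\in\{n,n+1\}$ be even, and put $P=N^2$. Consider the block of points $x=(x_h,x_v)$ with $0\le x_h<N$ and $0\le x_v<P$. For integers $0\le a<N$ and $0\le b<P$, let $q_{a,b}$ indicate that
$$x_v-ax_h-b\in\bigcup_{j\in\{0,-1,-2\}}[\,jP,\ jP+P/2\,).$$
This is a signed sum of six halfplane indicators. On the block, it indicates that $(x_v-ax_h-b)\bmod P<P/2$.

*Lemma 5.3:* Let $p$ be uniform over the pairs $(a,b)$, and let $t\le1$. Any design on the block with budget $\epsilon$ and cost $w$ satisfies $w+1/N=\Omega(\omega(t,\epsilon))$.

*Proof:* Let $x,a,b$ be independent and uniform, and let $z\sim K(\cdot|x)$. Put $\delta=v_{q_{a,b}}(z)-q_{a,b}(x)$. By (4),
$$\mathbb E[\delta\mid x,a,b]\ge0,\qquad\mathbb E\delta\le C_1w,\qquad\mathbb E\delta^2=O(w/t).\tag{10}$$

Let $h_z$ be the posterior density of $x$ relative to the uniform distribution, and let $I=\mathbb E_z\|h_z-1\|^2$, where the norm is that of $L^2$ of the uniform distribution. The density $h_z$ has mean 1 and values in $[e^{-\epsilon},e^\epsilon]$. Hence $I\le(e^\epsilon-1)(1-e^{-\epsilon})=\rho$. We show that large and small values of $I$ are both costly.

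*Large $I$.* We use the part of the output law common to all inputs, called the privacy blanket in [5]. Privacy gives $\min h_z\ge e^{-\epsilon}\max h_z\ge e^{-\epsilon}\|h_z\|^2$. Each query equals 1 on exactly half of the block, so $\mathbb E[\delta^2\mid z,a,b]\ge\frac14\min h_z$. By (10),
$$w=\Omega(te^{-\epsilon}I).\tag{11}$$

*Small $I$.* Put $w'=w+1/N$ and $R=\lfloor1/(16\pi C_1w')\rfloor$. If $R=0$, then $w'=\Omega(1)$ and we are done. Otherwise $R=\Theta(1/w')$, $4R\le N$ and $C_1w\le1/(16\pi R)$. We claim that
$$Iw'^2=\Omega(t).\tag{12}$$

Let $\zeta=e^{2\pi\sqrt{-1}/P}$. For $1\le m\le N$, define
$$\chi_m=\zeta^{m(x_v-ax_h)},\qquad\tilde\chi_m=\mathbb E[\chi_m\mid z,a],\qquad\eta_m=\mathbb E|\tilde\chi_m|^2,\qquad\hat\delta_m=\mathbb E_b[\delta\,\zeta^{mb}].$$
Summing a geometric series gives $\mathbb E_b[q_{a,b}(x)\zeta^{mb}]=\gamma_m\chi_m$. For odd $m$, the coefficient satisfies
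$$|\gamma_m|=\frac1{P\sin(\pi m/P)}\ge\frac1{\pi m}.$$
Thus $\hat\delta_m+\gamma_m\chi_m$ is a function of $(z,a)$, and so it is orthogonal to $\chi_m-\tilde\chi_m$. Using (10) and the Cauchy–Schwarz inequality,
$$|\gamma_m|(1-\eta_m)=\big|\mathbb E\big[\hat\delta_m\overline{(\chi_m-\tilde\chi_m)}\big]\big|\le C_1w+\sqrt{\eta_m\,\mathbb E|\hat\delta_m|^2}.\tag{13}$$

To bound $\eta_m$ we use the large sieve [25]. It states that, for points $\theta$ at mutual distance at least $\varrho$ modulo 1,
$$\sum_\theta\Big|\sum_{j=0}^{N-1}H(j)e^{2\pi\sqrt{-1}j\theta}\Big|^2\le(N+1/\varrho)\sum_j|H(j)|^2 .$$
Apply it to $H_m(j)=\frac1P\sum_yh_z(j,y)\zeta^{my}$ and the points $-ma/P$, which are $m/P$-separated. Since $\tilde\chi_m=\frac1N\sum_jH_m(j)\zeta^{-maj}$, we obtain
$$\mathbb E_a|\tilde\chi_m|^2\le\frac2m\cdot\frac1N\sum_j|H_m(j)|^2 .$$
Parseval's identity, in $y$ and in $b$ respectively, now gives
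$$\sum_{m=1}^Nm\eta_m\le2I,\qquad\sum_{m=1}^N\mathbb E|\hat\delta_m|^2=O(w/t).$$

There are $R$ odd integers in $(2R,4R)$. By Markov's inequality, one of them has both $\eta_m\le3I/R^2$ and $\mathbb E|\hat\delta_m|^2=O(w/(tR))$. If $\eta_m>1/2$, then $I=\Omega(R^2)$, which implies (12). Otherwise (13) gives
$$\frac1{16\pi R}\le\sqrt{\eta_m\,\mathbb E|\hat\delta_m|^2}=O\Big(\sqrt{\frac{Iw}{tR^3}}\Big),$$
which again implies (12).

From (12) and $I\le\rho$ we get $w'=\Omega(\sqrt{t/\rho})$. This suffices for $\epsilon\le1$. Combining (11) and (12) gives $w'^3=\Omega(t^2e^{-\epsilon})$, which supplies the other term for $\epsilon>1$. ■

*Proof of Theorem 5.1:* Sum Lemma 5.2 over the users, and bound the average over $p$ by the maximum over $q$. This gives $\Gamma=O(X)$, and Theorem 4.1 proves part 1.

For part 2, place the block inside the common square. A protocol with error $\alpha$ for halfplanes answers the queries $q_{a,b}$ and their complements with error $6\alpha$. Restrict each design to the block and apply Lemma 5.3. Since $n/N\le1$, this workload has
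$$W(t)+1=\Omega\Big(\sum_{i:\,|\tau_i|>1}\omega(t,\epsilon_i)\Big).$$
Theorem 4.2 gives $X=O(\alpha+\lambda)$. Together with part 1 and $X\ge\lambda$, this proves part 2.

For part 3, put $E_1=(\Delta^2\lambda/\rho)^{1/3}$ and $E_2=(\Delta^3\lambda^2/\rho)^{1/5}$. The choices $t=1$ and $t=\lambda/(\lambda+E_1+E_2)$ give the upper bound. Conversely, let $Y=\lambda/t+\Delta\,\omega(t,\epsilon)$, so that $Y\ge\lambda$ and $t\ge\lambda/Y$. If $Y<\Delta$, then $\omega<1$. It follows that $Y\ge(E_1^3/Y)^{1/2}$ and $Y\ge(E_2^5/Y^2)^{1/3}$, and hence $Y\ge\max\{E_1,E_2\}$. ■

## VI. Conclusion

At high confidence, the optimal error for bounded linear queries under personalized local privacy is determined by single-user design problems, linked only through a rate and a vector of query prices. Updating these as the users arrive matches every fully interactive protocol up to a constant factor and an additive $O(\log(1/\beta))$.

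Several questions remain. The protocol takes $n$ sequential steps, and we do not know how few rounds suffice. We have not shown how to compute designs efficiently for general specifications. The constants are large and unoptimized, and the characterization does not cover constant failure probability.
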